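# Spectral Method for Phase Retrieval: Beyond the Haar Rate with Equal-Norm Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method estimates a signal $x\in\mathbb C^n$ from $y=|Ax|$ by the leading eigenvector of $D=A^{\mathsf H}\mathrm{diag}\{\mathcal T(y_i)\}A$. For a Haar matrix with $m=\delta n$ rows, the best processing function $\mathcal T$ gives an error (squared sine) of order $1/(\delta\log\delta)$. We ask how much is gained by designing $A$ as well. We consider noiseless measurements of a Gaussian signal, matrices with orthonormal columns and rows of equal norm, and a fixed bounded $\mathcal T$, as $n\to\infty$. The answer depends on $\kappa$, a bound on the ratio between the width of the spectrum of $D$ and its top eigenvalue gap. We prove the following.

- Every such design has error at least of order $1/(\delta\kappa^2\log(3\delta\kappa^2))$. Hence the Haar rate is optimal when $\kappa$ is bounded.
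- For large integer $\delta$ and $\log^6\delta\le\kappa\le\delta$, this bound is attained up to a power of $\log\delta$. Among designs whose gap exceeds the influence of one measurement, the optimal error is $\delta^{-3+o(1)}$.

We also show that if the row norms may differ and $\mathcal T$ may depend on $n$, then the error can tend to zero with orthonormal columns at $\delta=3$.

## I. Introduction

In phase retrieval, a signal $x\in\mathbb C^n$ is to be recovered from

$$y_i=|a_i^{\mathsf H}x|,\qquad i=1,\dots,m,$$

where $A=[a_1,\dots,a_m]^{\mathsf H}$ is the sensing matrix. Many algorithms start from a spectral estimate [3]. This is the leading eigenvector $\hat x$ of

$$D=A^{\mathsf H}\,\mathrm{diag}\{\mathcal T(y_1),\dots,\mathcal T(y_m)\}\,A. \tag{1}$$

We measure its error by

$$\mathcal E=1-\frac{|x^{\mathsf H}\hat x|^2}{\|x\|^2\|\hat x\|^2}.$$

For i.i.d. Gaussian matrices with $m/n\to\delta$, Lu and Li [4] found the limiting error, Mondelli and Montanari [5] found the weak recovery threshold, and Luo, Alghamdi and Lu [6] found the optimal $\mathcal T$.

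Ma, Dudeja, Xu, Maleki and Wang [1] studied Haar matrices with orthonormal columns. They predicted that $\mathcal T_\star(y)=1-1/(\delta y^2)$ is optimal and derived its squared cosine similarity $\rho_\star^2(\delta)$. Their prediction was proved in [2], where $\mathcal T_\star$ is approached by bounded functions. As recalled in Remark 1 below, the formula gives

$$1-\rho_\star^2(\delta)\sim\frac1{\delta\log\delta},\qquad \delta\to\infty. \tag{2}$$

The experiments in [1] show the same curve for coded diffraction patterns and partial Fourier matrices. Both are *equal-norm tight frames*, meaning that the columns are orthonormal and the rows have equal norms. This raises the question of whether (2) is a limit for the whole class.

Later work treats rotationally invariant matrices with general singular values [7], [8], and the design of those singular values for expectation propagation [9]. Orthonormal columns leave no freedom in the singular values, so these models reduce to the Haar model. Projective 2-designs permit exact recovery, but need at least $n^2$ rows [10]. To our knowledge, no equal-norm tight frame with $m=\delta n$ was known to improve the order in (2).

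In this paper we optimize over $A$ and $\mathcal T$ together. The relevant parameter is

$$\kappa(D)=\frac{\lambda_1(D)-\lambda_n(D)}{\lambda_1(D)-\lambda_2(D)},$$

which also governs the convergence rate of the shifted power method. For a Gaussian signal and a fixed bounded $\mathcal T$, our findings are as follows.

- For every equal-norm tight frame, $\kappa(D)\le\kappa$ forces an error of order at least $1/(\delta\kappa^2\log(3\delta\kappa^2))$. No randomness or incoherence of $A$ is assumed.
- For large integer $\delta$ and $\log^6\delta\le\kappa\le\delta$, we construct $A$ and $\mathcal T$ that match this bound up to logarithmic factors. At $\kappa=\delta$, the exponent of $1/\delta$ in (2) improves from 1 to 3.

Several ingredients have precedents. Measuring pairs of coordinates and joining them through an eigenvector is the idea of polarization [12], although that method processes several measurements jointly and is not of the form (1). Spherical designs were used for PhaseLift in [11]. Concentrating the weights on small measurements is the idea of the null vector method [13]. The positivity in our lower bound is of the kind behind the Welch bounds [14].

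*Notations:* Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. If $\lambda_1(D)$ is not simple, we set $\kappa(D)=\infty$ and $\mathcal E=1$. For Hermitian $H$, we write $H[v]=v^{\mathsf H}Hv$. The projector onto a vector $\xi$ is $\Pi_\xi$, and $\Pi_\xi^\perp=I-\Pi_\xi$. We put $\mathrm{osc}(\mathcal T)=\sup\mathcal T-\inf\mathcal T$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) and $o_P(1)$ refer to $n\to\infty$ with all other parameters fixed.

## II. Asymptotic Limits of the Spectral Method

### A. Assumptions

Throughout the paper, $x\sim\mathcal{CN}(0,I_n)$ is independent of $A$. Except in Section IV, we also assume the following.

**Assumption 1.** The ratio $\delta=m/n\ge1$ is fixed, $A^{\mathsf H}A=I$, and $\|a_i\|^2=1/\delta$ for all $i$.

**Assumption 2.** The function $\mathcal T:\mathbb R_+\to\mathbb R$ is bounded and measurable. It may depend on $\delta$ and $\kappa$, but not on $n$.

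Under Assumption 1, each $\delta y_i^2$ is a standard exponential variable. Thus the design of $A$ affects only the dependence among the measurements.

### B. Main results

Our first result applies to all designs. Its proof is in Appendix A.

**Theorem 1 (Lower bound).** *Fix $\kappa\ge1$. For any sequence of matrices and any $\mathcal T$ satisfying Assumptions 1 and 2,*

$$\mathbb P\left(\kappa(D)\le\kappa\ \text{ and }\ \mathcal E<\frac{1}{5\,\delta\kappa^2\log(3\delta\kappa^2)}\right)\to0 .$$

For bounded $\kappa$, this has the same order as (2). The next theorem shows that the factor $\kappa^{-2}$ can really be gained. The construction is in Section III and the proof is in Appendix B.

**Theorem 2 (Matching design).** *There are absolute constants $\delta_0$ and $C$ such that the following holds. For every integer $\delta\ge\delta_0$ and every $\kappa\in[\log^6\delta,\ \delta]$, there are a function $\mathcal T$ and, for each even $n$, a random matrix $A$ that satisfy Assumptions 1 and 2, and for which w.h.p.*

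$$\kappa(D)\le\kappa\qquad\text{and}\qquad \mathcal E\le\frac{C\log^{16}\delta}{\delta\kappa^2}.$$

The endpoint $\kappa=\delta$ has a natural meaning. Replacing one $y_i$ by an arbitrary value adds to $D$ a semidefinite matrix of norm at most $\mathrm{osc}(\mathcal T)/\delta$. Such a change cannot close the gap if

$$\lambda_1(D)-\lambda_2(D)>\mathrm{osc}(\mathcal T)/\delta. \tag{3}$$

**Corollary 1 (Cubic law).** *Let $e(\delta)$ be the infimum of all $e$ for which some design under Assumptions 1 and 2 satisfies both (3) and $\mathcal E\le e$ w.h.p. along even $n$. For all large integers $\delta$,*

$$\frac1{5\delta^3\log(3\delta^3)}\le e(\delta)\le\frac{C\log^{20}\delta}{\delta^3}.$$

**Remark 1.** The rate (2) follows from [1, Theorem 1], which gives $\rho_\star^2=(1-\mu)/(1-\mu/\delta)$ for a parameter $\mu=\mu(\delta)$. Put $a=\mu/(1-\mu)$ and $J=\mathbb E[1/(s+a)]$, with $s$ standard exponential. The equation defining $\mu$ becomes

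$$\frac{aJ-a+a^2J}{1-aJ}=\frac1{\delta-1}.$$

Since $J\sim\log(1/a)$ as $a\to0$, we get $1-\rho_\star^2\sim a\sim1/(\delta\log\delta)$.

### C. Discussions

The two theorems describe a tradeoff between accuracy and conditioning. In the stated range, and up to logarithms, the error can be reduced by a factor $F$ relative to the Haar model exactly when $\kappa$ is allowed to reach $\sqrt F$.

Theorem 2 concerns the order of the error for large $\delta$, without noise. We have not optimized the logarithmic factors and make no claim for moderate $\delta$. Theorem 1 remains valid for $\kappa>\delta$, but we do not know whether it is sharp there. In particular, Corollary 1 does not cover designs that violate (3).

## III. Design of $A$ and $\mathcal T$

The idea is to split the signal into pairs and to sample each pair densely. On $\mathbb C^2$, a suitable $\mathcal T$ produces a quadratic form whose kernel is, almost exactly, the line through the true pair. Several independent splittings then tie these lines together.

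### A. The sensing matrix

A spherical $k$-design is a finite subset of the sphere on which every polynomial of degree at most $k$ has the same average as on the whole sphere. Bondarenko, Radchenko and Viazovska [18] proved that, for an absolute constant $C_*$, the sphere $S^2$ carries a $k$-design of every size at least $C_*k^2$.

The matrices $uu^{\mathsf H}$, with $u\in\mathbb C^2$ a unit vector, form a Euclidean 2-sphere, and a uniform $u$ gives a uniform point on it. We therefore regard a design as a list of unit vectors in $\mathbb C^2$.

Let $L=\log\delta$ and set

$$d=\Big\lceil\sqrt{L^3\delta/\kappa}\Big\rceil,\quad K=\lfloor2\delta/d\rfloor,\quad p=\lfloor c_0\sqrt K\rfloor,$$

$$R=10L,\quad \tau=R^3/p^2,\quad M=3R^4/\tau .$$

Here $c_0\le1$ is an absolute constant, small enough that $C_*(2p+1)^2\le K$ for large $\delta$. For large $\delta$ and $L^6\le\kappa\le\delta$, we have $p^2\le\delta$ and

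$$L^{3/2}\le d\le\sqrt\delta,\qquad \tau\asymp\frac{L^3d}{\delta},\qquad d\tau\asymp\frac{L^6}{\kappa},\qquad \frac1\delta\le\tau\le\frac{CL^3}{\sqrt\delta}. \tag{4}$$

Choose $K_1,\dots,K_d\in\{K,K+1\}$ with sum $2\delta$. For each $l\le d$, let $u_{l,1},\dots,u_{l,K_l}$ be a $(2p+1)$-design. Let $U_1,\dots,U_d$ be independent $n\times n$ Haar unitary matrices. For $v\in\mathbb C^n$ and $j\le n/2$, write $v_{(j)}=(v_{2j-1},v_{2j})\in\mathbb C^2$. The rows of $A$ are the functionals

$$v\ \mapsto\ \delta^{-1/2}\,u_{l,k}^{\mathsf H}(U_lv)_{(j)},\qquad l\le d,\quad k\le K_l,\quad j\le n/2. \tag{5}$$

There are $\delta n$ rows, each of squared norm $1/\delta$. Since $\sum_ku_{l,k}u_{l,k}^{\mathsf H}=(K_l/2)I$, we have $A^{\mathsf H}A=I$. Hence Assumption 1 holds.

### B. The processing function

Let $\mathsf C_p$ be the Chebyshev polynomial of the first kind of degree $p$. Define

$$\beta(r)=\frac1Z\,\mathsf C_p\Big(1+\frac{\tau-r}{2R}\Big)^2,\qquad \alpha(r)=\frac1r\int_0^r\beta,\qquad w_0(r)=2\beta(r)+r\beta'(r),$$

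where $Z$ is chosen so that $\int_0^\tau\beta=1$. Our processing function is

$$\mathcal T(y)=-w(\delta y^2),\qquad w(s)=w_0(s)\,\mathbb I(s\le4R)+24M\,\mathbb I(s>R). \tag{6}$$

The following properties are proved in Appendix D.

**Lemma 1.** *For large $\delta$:*

1. *$0\le\beta\le\delta^{-8}$ on $[\tau,4R]$;*
2. *$|w_0|\le M$ on $[0,4R]$;*
3. *$1/(4R)\le\alpha(r)\le2/r$ on $(0,4R]$.*

In particular $-M\le w\le25M$, so Assumption 2 holds.

### C. The contribution of one pair

For $\xi\in\mathbb C^2\setminus\{0\}$, define

$$B_l(\xi)=\frac1{K_l}\sum_{k}w\big(|u_{l,k}^{\mathsf H}\xi|^2\big)\,u_{l,k}u_{l,k}^{\mathsf H}.$$

**Lemma 2.** *Let $r=\|\xi\|^2$. If $r\le R$, then*

$$B_l(\xi)=\beta(r)\Pi_\xi+\alpha(r)\Pi_\xi^\perp. \tag{7}$$

*For every $r>0$, we have $\frac1{4R}\Pi_\xi^\perp\preceq B_l(\xi)\preceq13M\,I$.*

*Proof.* The entries of $w_0(|u^{\mathsf H}\xi|^2)uu^{\mathsf H}$ are polynomials of degree at most $2p+1$ in $uu^{\mathsf H}$. Their design average therefore equals their uniform average, which by symmetry is a combination of $\Pi_\xi$ and $\Pi_\xi^\perp$. For uniform $u$, the variable $\sigma=|u^{\mathsf H}\xi|^2/r$ is uniform on $[0,1]$. Using $sw_0=(s^2\beta)'$ and $w_0=\beta+(s\beta)'$, we find

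$$\int_0^1w_0(r\sigma)\,\sigma\,d\sigma=\beta(r),\qquad \int_0^1w_0(r\sigma)(1-\sigma)\,d\sigma=\alpha(r).$$

Since $w=w_0$ on $[0,R]$, this proves (7). Since $w\ge w_0$ on $[0,4R]$, it also proves the lower bound for $r\le4R$.

If $r>4R$, then $w(r\sigma)\ge-M+24M(\sigma-\tfrac14)$ for all $\sigma\in[0,1]$. Averaging over the design gives

$$B_l(\xi)\succeq-\tfrac M2I+24M\big(\tfrac5{24}\Pi_\xi+\tfrac1{24}\Pi_\xi^\perp\big)\succeq\tfrac M2I.$$

The upper bound follows from $w\le25M$ and the fact that $uu^{\mathsf H}$ has average $I/2$. ∎

Lemma 2 indicates where the exponent 3 comes from. A pair with $\tau\le r\le R$ is almost annihilated by its own block, and pairs with $r>R$ are very rare. Pairs with $r<\tau$ occur with frequency of order $\tau^2$, so they carry a fraction of order $\tau^3$ of the signal energy. When $\kappa=\delta$, the scale $\tau$ equals $1/\delta$ up to logarithms. Appendix B turns this observation into a proof.

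## IV. Rows of Unequal Norms

The picture changes if the row norms may differ and $\mathcal T$ may depend on $n$. The size of a measurement can then tell $\mathcal T$ which kind of row produced it. The following theorem is proved in Appendix C.

**Theorem 3 (Vanishing error).** *Let $x\sim\mathcal{CN}(0,I_n)$.*

1. *There are explicit matrices with $m=2n$, and functions $\mathcal T$ depending on $n$, for which $\mathcal E=O_P(1/\log n)$. The same holds with $m=3n$ and $A^{\mathsf H}A=I$.*
2. *For each $\delta<2$ there is $c(\delta)>0$ such that, for any matrices with $m\le\delta n$, we have $\mathcal E\ge c(\delta)$ w.h.p. This remains true if the numbers $\mathcal T(y_i)$ are replaced by arbitrary real weights chosen with knowledge of $x$.*

The matrix in part 1 makes the signal minimum phase, an idea used by Huang, Eldar and Sidiropoulos [15] with a different decoder. The weights are $\pm1/y^2$ up to scale, as in Szegő's extremal problem [16]. Xu [17] showed that almost-everywhere uniqueness needs $2n$ measurements. Part 2 instead concerns approximate recovery by eigenvectors, with an error bound that does not decay with $n$.

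## V. Conclusions

For equal-norm tight frames and a fixed bounded processing function, we determined the best error of the spectral method up to logarithms, for large integer $\delta$ and $\log^6\delta\le\kappa\le\delta$. The rate found in [1] cannot be improved at bounded $\kappa$, while a coherent frame improves it to $\delta^{-3+o(1)}$. Two questions remain open. One is the range $\kappa>\delta$. The other is the smallest ratio allowing vanishing error with orthonormal columns and unequal rows, which Theorem 3 places in $[2,3]$.

## Appendix A: Proof of Theorem 1

Put $z=\sqrt\delta Ax$ and $P=AA^{\mathsf H}$, so that $\mathbb E[z_i\bar z_j]=\delta P_{ij}$ and $P_{ii}=1/\delta$. For $\lambda\in[\inf\mathcal T,\sup\mathcal T]$, let $S_\lambda(s)=\lambda-\mathcal T(\sqrt{s/\delta})$. With $s$ standard exponential, define

$$m_1(\lambda)=\mathbb E[S_\lambda(s)],\qquad m_2(\lambda)=\mathbb E[S_\lambda(s)^2],\qquad m_3(\lambda)=\mathbb E[sS_\lambda(s)^2].$$

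We compare these with

$$X_1=\frac{\mathrm{Tr}(\lambda I-D)}n,\qquad X_2=\frac{\|\lambda I-D\|_F}{\sqrt n},\qquad X_3=\frac{\|(\lambda I-D)x\|}{\sqrt n}.$$

### A. Expectations

Write $S_i=S_\lambda(|z_i|^2)$ and $f_i=S_iz_i$. Since $\lambda I-D=A^{\mathsf H}\mathrm{diag}\{S_i\}A$, we have

$$X_1=\frac1m\sum_iS_i,\qquad X_2^2=\frac1n\sum_{i,j}|P_{ij}|^2S_iS_j,\qquad X_3^2=\frac1m\sum_{i,j}P_{ij}\bar f_if_j .$$

By Lemma 3 in Appendix D, every term of the two double sums has nonnegative expectation. Keeping only the diagonal terms gives

$$\mathbb EX_1=m_1,\qquad \mathbb EX_2^2\ge m_2/\delta,\qquad \mathbb EX_3^2\ge m_3/\delta .$$

### B. Concentration

Each $X_k$ is a $\sqrt{\delta/m}$-Lipschitz function of the vector $(F(z_i))_{i\le m}$, where $F(z)$ is $S_\lambda(|z|^2)$ or $zS_\lambda(|z|^2)$. Fix $\eta>0$ and replace $F$ by a Lipschitz function within distance $\eta$ in $L^2(\mathcal{CN}(0,1))$. This changes $X_k$ by at most $\sqrt\delta\,\eta$ in $L^2$.

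The modified statistic is an $O(m^{-1/2})$-Lipschitz function of $x$, so its variance tends to zero by the Gaussian Poincaré inequality. As $\eta$ is arbitrary, $\mathrm{Var}(X_k)\to0$.

Each $X_k$ is also Lipschitz in $\lambda$, with constant $\max(1,\|x\|/\sqrt n)$. Using a finite grid, we conclude that, uniformly in $\lambda$,

$$X_1=m_1+o_P(1),\qquad X_2^2\ge m_2/\delta-o_P(1),\qquad X_3^2\ge m_3/\delta-o_P(1). \tag{8}$$

### C. Completing the proof

If $\mathcal T$ is constant almost everywhere, then $\kappa(D)=\infty$ almost surely and there is nothing to prove. Otherwise $\inf_\lambda m_2(\lambda)>0$.

Apply (8) at $\lambda=\lambda_1(D)$, and let $\Delta=\lambda_1(D)-\lambda_n(D)\le\mathrm{osc}(\mathcal T)$. On the event $\kappa(D)\le\kappa$, the spectral theorem gives

$$X_1\ge\Big(1-\frac1n\Big)\frac\Delta\kappa,\qquad X_2\le\Delta,\qquad X_3^2\le\Delta^2\mathcal E\,\frac{\|x\|^2}n .$$

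Hence, up to $o_P(1)$ terms,

$$m_1\ge\Delta/\kappa,\qquad m_2\le\delta\Delta^2,\qquad m_3\le\delta\Delta^2\mathcal E .$$

The middle inequality keeps $\Delta$ bounded away from zero.

For $a>0$, the Cauchy–Schwarz inequality yields

$$m_1^2\le(m_3+am_2)\,\mathbb E\Big[\frac1{s+a}\Big]\le(m_3+am_2)\log(1+1/a).$$

The last step holds because the density of $s$ is at most one, so the expectation is at most $\int_0^1ds/(s+a)$. Dividing by $\Delta^2$ and writing $u=\delta\kappa^2\ge1$, we obtain

$$\mathcal E\ge\frac1{u\log(1+1/a)}-a-o_P(1).$$

Take $a=1/(8u^2)$. Then $\log(1+1/a)\le2\log(3u)$ and $a\le1/(4u\log(3u))$. Thus $\mathcal E\ge1/(4u\log(3u))-o_P(1)$ on the event $\kappa(D)\le\kappa$, which proves the theorem. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We use the design (5)–(6), with $\delta$ large. Let $\xi_{l,j}=(U_lx)_{(j)}$, and define

$$Q_l=U_l^{\mathsf H}\Big(\bigoplus_jB_l(\xi_{l,j})\Big)U_l,\qquad Q=-\frac\delta KD=\sum_{l=1}^d\frac{K_l}KQ_l .$$

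By Lemma 2, $0\preceq Q_l\preceq13M\,I$ and $\sum_lQ_l\preceq Q\preceq2\sum_lQ_l$. The estimate $\hat x$ is the eigenvector of $Q$ with the smallest eigenvalue.

We use two standard facts [20].

- A 1-Lipschitz function of a uniform unit vector in $\mathbb C^{n-1}$ is sub-Gaussian about its mean, with parameter $C/\sqrt n$.
- The unit sphere of $\mathbb C^{n-1}$ has a $1/4$-net $\mathcal N$ of size at most $9^{2n}$, and $\|H\|\le2\max_{v\in\mathcal N}|H[v]|$ for every Hermitian $H$.

### A. Conditioning

Call a pair *bad* if $r=\|\xi_{l,j}\|^2\notin[\tau,R]$. Let $c_l$ be the vector for which $U_lc_l$ agrees with $U_lx$ on the bad pairs and vanishes elsewhere.

The variable $r$ has density $re^{-r}$, and $e^{-R}=\delta^{-10}$. Lemmas 1 and 2, together with (4), give

$$\mathbb E\,\mathrm{Tr}B_l(\xi)\le2+2/e+26M(1+R)e^{-R}\le3,$$

$$\mathbb E[r\,\mathbb I(\text{bad})]\le\tau^3/3+(R^2+2R+2)e^{-R}\le\tau^3,$$

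$$\mathbb E\big[B_l(\xi)[\xi]\,\mathbb I(\text{not bad})\big]\le2\delta^{-8}\le\tau^3 .$$

For each $l$, the $n/2$ pairs are i.i.d. By the law of large numbers, w.h.p. we have, for all $l\le d$,

$$\|x\|^2\ge n/2,\quad \mathrm{Tr}\,Q_l\le2n,\quad \|c_l\|^2\le\tau^3n,\quad Q_l[x-c_l]\le\tau^3n. \tag{9}$$

By the block structure and (4), these bounds imply

$$Q_l[x]=Q_l[x-c_l]+Q_l[c_l]\le(1+13M)\tau^3n\le n. \tag{10}$$

The event (9) depends only on $x,U_1x,\dots,U_dx$. From now on we condition on these vectors and assume (9). The matrices $U_l$ remain independent, and the law of each is invariant under $U_l\mapsto U_lV$ for every unitary $V$ that fixes $x$.

### B. A lower bound on $Q$

Let $\Pi_l=U_l^{\mathsf H}\big(\bigoplus_j\Pi^\perp_{\xi_{l,j}}\big)U_l$. These are independent, uniformly distributed projectors of rank $n/2$ with range in $x^\perp$.

Fix a unit vector $v\perp x$. The variables $\Pi_l[v]$ are independent and sub-Gaussian with parameter $C/\sqrt n$. Their mean is $n/(2n-2)\ge1/2$. Hence their sum is within $C\sqrt d$ of its mean, except with probability $2e^{-6n}$.

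A union bound over the net gives $\sum_l\Pi_l\succeq(d/2-C\sqrt d)\Pi_x^\perp\succeq(d/4)\Pi_x^\perp$ w.h.p., since $d\ge L^{3/2}$ is large. Lemma 2 then gives

$$Q\succeq\frac d{16R}\,\Pi_x^\perp. \tag{11}$$

### C. An upper bound on $Q$

Fix a unit vector $v\perp x$. Then $Q_l[v]$ has the law of $H[u]$, where $u$ is a uniform unit vector in $\mathbb C^{n-1}$, and $H\succeq0$ has trace at most $2n$ and norm at most $13M$.

Let $g\sim\mathcal{CN}(0,I_{n-1})$ and $\theta=1/(26M)$. Jensen's inequality applied to $\|g\|^2$ gives

$$\mathbb E\,e^{\theta(n-1)H[u]}\le\mathbb E\,e^{\theta H[g]}=\det(I-\theta H)^{-1}\le e^{2\theta\,\mathrm{Tr}H}\le e^{4\theta n}.$$

By independence and Markov's inequality,

$$\mathbb P\Big((n-1)\sum_lQ_l[v]>4dn+156Mn\Big)\le e^{-6n}.$$

The net argument bounds $Q$ by $C(d+M)$ on $x^\perp$. Moreover, $Q[x]\le4d\|x\|^2$ by (9) and (10). Since $Q\succeq0$, we conclude that w.h.p.

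$$\|Q\|\le C(d+M). \tag{12}$$

### D. A test vector

Write $c_l=\gamma_lx+c_l^\perp$ with $c_l^\perp\perp x$. Since $x^{\mathsf H}c_l=\|c_l\|^2$, we have $0\le\gamma_l\le2\tau^3$. Set

$$x'=x-\sum_lc_l^\perp,\qquad v_l=\sum_{j\ne l}c_j^\perp .$$

The vectors $c_j^\perp$ have independent uniform directions in $x^\perp$, and $d$ is fixed. Their pairwise inner products are therefore $o_P(n)$, so $\|v_l\|^2\le d\tau^3n$ w.h.p.

The vector $v_l$ is independent of $Q_l$. The trace bound in (9) and concentration on the sphere give $Q_l[v_l]\le3\|v_l\|^2$ w.h.p.

For each $l$ we have $x'=(x-c_l)+\gamma_lx-v_l$. By (9) and (10),

$$Q_l[x']\le3\big(\tau^3n+4\tau^6n+3d\tau^3n\big)\le Cd\tau^3n .$$

Since $\|x'\|^2\ge\|x\|^2\ge n/2$, summing over $l$ gives

$$\lambda_n(Q)\le Cd^2\tau^3. \tag{13}$$

### E. Completing the proof of Theorem 2

Evaluate (11) at the unit vector $\hat x$. With (13) and (4), this gives

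$$\|\Pi_x^\perp\hat x\|^2\le\frac{16R}{d}\lambda_n(Q)\le CR\,(d\tau)^2\,\frac\tau d\le\frac{CL^{16}}{\delta\kappa^2}.$$

The right side is at most $CL^4/\delta\le1/2$, so $\lambda_n(Q)\le d/(32R)$. By (11) and the min-max principle, $\lambda_{n-1}(Q)\ge d/(16R)$. Hence

$$\lambda_{n-1}(Q)-\lambda_n(Q)\ge\frac d{32R}. \tag{14}$$

In particular the eigenvalue is simple, and $\mathcal E=\|\Pi_x^\perp\hat x\|^2$ obeys the stated bound. Finally, (12), (14) and (4) give

$$\kappa(D)\le CR\Big(1+\frac Md\Big)\le C\Big(L+\frac{L^5}{d\tau}\Big)\le C\Big(L+\frac\kappa L\Big)\le\kappa$$

for large $\delta$. ∎

### F. Proof of Corollary 1

Since $A^{\mathsf H}A=I$, we have $\lambda_1(D)-\lambda_n(D)\le\mathrm{osc}(\mathcal T)$. Thus (3) implies $\kappa(D)\le\delta$, and Theorem 1 gives the lower bound.

For the upper bound, use the design above with $\kappa=\delta/L^2$, so that $d\ge L^{5/2}$. By (14) and $Kd\ge\delta$, the gap of $D$ is at least $1/(320L)$. On the other hand,

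$$\mathrm{osc}(\mathcal T)/\delta\le26M/\delta\le CL/d\le CL^{-3/2}.$$

So (3) holds w.h.p. for large $\delta$, and Theorem 2 gives $\mathcal E\le CL^{20}/\delta^3$. ∎

## Appendix C: Proof of Theorem 3

### A. Proof of part 1

Index the coordinates by $0,\dots,n-1$. Let $N=2n-1$, $\omega=e^{2\pi\mathrm i/N}$ and $\varepsilon=1/\log n$. Let $B$ have the $2n$ rows

$$b_k^{\mathsf H}v=v_0+\frac\varepsilon{\sqrt n}\sum_{j=1}^{n-1}\omega^{jk}v_j\quad(1\le k\le N),\qquad b_0^{\mathsf H}v=\sqrt N\,v_0 .$$

Let $\mathcal T(y)$ equal $0$ for $y<n^{-1/4}$, equal $-y^{-2}$ on $[n^{-1/4},n^{1/4}]$, and equal $Ny^{-2}$ for $y>n^{1/4}$.

For $1\le k\le N$, put $h_k=b_k^{\mathsf H}x/x_0-1$, and let $\mu=\max_k|h_k|$. A Gaussian union bound gives $\mu=O_P(\varepsilon\sqrt{\log n})$. Therefore, w.h.p., $\mu\le1/12$, the measurements with $k\ge1$ lie in $[n^{-1/4},n^{1/4}]$, and the remaining one exceeds $n^{1/4}$. On this event,

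$$-D[v]=\sum_{k=1}^N\left|\frac{b_k^{\mathsf H}v}{b_k^{\mathsf H}x}\right|^2-N\left|\frac{v_0}{x_0}\right|^2 .$$

Write $v=cx+u$ with $u_0=0$, and set $q_k=b_k^{\mathsf H}u/x_0$ and $g_k=q_k/(1+h_k)$. Then

$$-D[v]=\sum_k|g_k|^2+2\,\mathrm{Re}\Big(\bar c\sum_kg_k\Big).$$

Let $\nu=N\varepsilon^2/(n|x_0|^2)$. None of $1,\dots,2n-2$ is divisible by $N$, so

$$\sum_kq_k=\sum_kq_kh_k=0,\qquad\sum_k|q_k|^2=\nu\|u\|^2,\qquad\sum_k|h_k|^2\le\nu\|x\|^2 .$$

Since $g_k=q_k-q_kh_k+q_kh_k^2/(1+h_k)$, we obtain $|\sum_kg_k|\le2\mu\nu\|u\|\|x\|$. Using $|c|\|x\|\le\|v\|+\|u\|$ and $(1+\mu)^{-2}\ge1-2\mu$, we find

$$-D[v]/\nu\ge(1-6\mu)\|u\|^2-4\mu\|u\|\|v\|. \tag{15}$$

Now $D[x]=0$, while $D$ is negative definite on the hyperplane $v_0=0$. Hence $\lambda_1(D)\ge0>\lambda_2(D)$. For the unit leading eigenvector, (15) gives $\|u\|\le8\mu$. Thus $\mathcal E\le64\mu^2=O_P(1/\log n)$.

To obtain orthonormal columns, note that $B^{\mathsf H}B$ is diagonal with entries at most $4n$. Let $\gamma=n^{-2}$, and stack $\gamma B$ on top of $(I-\gamma^2B^{\mathsf H}B)^{1/2}$. The first $2n$ measurements are at most $O_P(n^{-3/2})$. The last $n$ are at least $\min_j|x_j|/2$, which exceeds $1/n$ with probability at least $1-4/n$. The function $\mathcal T(y/\gamma)\,\mathbb I(y<1/n)$ therefore gives the data matrix $\gamma^2D$ w.h.p. ∎

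### B. Proof of part 2

We use the following bound of Basu, Pollack and Roy [19]. Consider a real algebraic set of dimension $r$ in $\mathbb R^k$, defined by polynomials of degree at most two. On this set, any $s$ polynomials of degree at most two realize at most $\sum_{j\le r}\binom sj4^j\cdot2\cdot3^{k-1}$ sign patterns.

Let $\mathcal L$ be the real span of $I$ and the matrices $a_ia_i^{\mathsf H}$. Its dimension satisfies $r\le m+1\le2n$. Let $W$ be the set of nonzero vectors that span the kernel of some member of $\mathcal L$. For any choice of weights, $W$ contains all eigenvectors belonging to simple eigenvalues.

Choose a countable dense subset $\{w_j\}$ of $W$. By Sard's theorem, the map $(H,v)\mapsto Hv$ on $\mathcal L\times\mathbb C^n$ has a regular value $b$ that is orthogonal to no $w_j$. The set $\{(H,v):Hv=b\}$ has dimension $r$ and is defined by quadratics in at most $4n$ real variables. Let $V$ be its projection to $\mathbb C^n$. This set is invariant under nonzero real scaling.

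Suppose that $w_j$ spans $\ker H_j$. For small $t>0$, the vector $t(H_j+tI)^{-1}b$ belongs to $V$, and it tends to $\Pi_{w_j}b\ne0$ as $t\to0$. Hence $W$ lies in the closure of $\bigcup_\theta e^{\mathrm i\theta}V$.

Fix an integer $q\ge2$, and divide each of the $2n$ real coordinates into $q$ intervals of equal Gaussian probability. Each resulting cell has probability $q^{-2n}$. Apply the bound above with $s=2n(q-1)$. Since $\sum_{j\le r}\binom sj\le q^r(1+1/q)^s$, the set $V$ meets at most $C^nq^r$ cells.

Each interval has length at least $1/q$. If $\|x-v\|\le\sqrt{2n}/q$, the index vectors of the cells of $x$ and $v$ therefore differ by at most $4n$ in $\ell_1$. There are at most $2^{8n}$ such differences. Consequently,

$$\mathbb P\big(\mathrm{dist}(x,V)<\sqrt{2n}/q\big)\le C^nq^{r-2n}. \tag{16}$$

Suppose that $\|x\|^2\le2n$ and that some choice of weights gives $\mathcal E<1/(16q^2)$. Then $\mathrm{dist}(e^{\mathrm i\theta}x,V)<\sqrt{2n}/(4q)$ for some $\theta$. After rounding $\theta$ to one of $16q$ equally spaced angles, the distance is still below $\sqrt{2n}/q$. By (16), this has probability at most $16q^2(Cq^{\delta-2})^n$, which tends to zero once $q=q(\delta)$ is large. Since $\|x\|^2\le2n$ w.h.p., we may take $c(\delta)=1/(16q^2)$. ∎

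## Appendix D: Auxiliary Lemmas

**Lemma 3.** *Let $Z,Z'$ be jointly circular complex Gaussian variables with unit variances, and let $g=\mathbb E[Z\overline{Z'}]$. Let $S$ be bounded, real and measurable, and put $f(z)=zS(|z|^2)$. Then*

$$\mathbb E\big[S(|Z|^2)S(|Z'|^2)\big]\ge0,\qquad g\,\mathbb E\big[\overline{f(Z)}f(Z')\big]\ge0 .$$

*Proof.* Neither expression changes when $Z'$ is multiplied by a unit scalar, so we may assume $g\ge0$. Write $Z=\sqrt g\,W+\sqrt{1-g}\,W_1$ and $Z'=\sqrt g\,W+\sqrt{1-g}\,W_2$, with $W,W_1,W_2$ independent standard complex Gaussians. Given $W$, the variables $Z$ and $Z'$ are i.i.d. Hence, for any square-integrable $F$,

$$\mathbb E\big[\overline{F(Z)}F(Z')\big]=\mathbb E\big|\mathbb E[F(Z)\mid W]\big|^2\ge0 .$$

Both claims follow. ∎

*Proof of Lemma 1.* From $\mathsf C_p(\cosh\theta)=\cosh p\theta$, we have $0\le\mathsf C_p'/\mathsf C_p\le p^2$ on $[1,\infty)$. Hence, on $[0,\tau]$,

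$$0\le-\beta'/\beta\le p^2/R=R^2/\tau .$$

It follows that $1\ge\beta(0)\int_0^\tau e^{-R^2r/\tau}dr$, so $\beta(0)\le2R^2/\tau$. On $[0,\tau]$ this gives $|w_0|\le(2+R^2)\beta(0)\le M$.

Next, let $\cosh\theta_0=1+\tau/(2R)$. Then $\theta_0\ge\frac12\sqrt{\tau/R}$, so $p\theta_0\ge R/2$. Therefore

$$\frac1Z=\frac{\beta(0)}{\cosh^2p\theta_0}\le\frac{8R^2}\tau e^{-R}\le\delta^{-8}.$$

For $r\in[\tau,4R]$, the argument of $\mathsf C_p$ lies in $[-1,1]$, where $|\mathsf C_p|\le1$ and $|\mathsf C_p'|\le p^2$. Thus $\beta\le\delta^{-8}$ and $|w_0|\le(2+4p^2)\delta^{-8}\le M$ on this interval. This proves parts 1 and 2.

Finally, $\int_0^{4R}\beta\le2$, which gives $\alpha(r)\le2/r$. For $r\ge\tau$ we have $\alpha(r)\ge1/r$. For $r\le\tau$ we have $\alpha(r)\ge1/\tau$, because $\beta$ decreases on $[0,\tau]$. This proves part 3. ∎
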